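\documentclass[12pt]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\W}{\mathcal W}

\title{\textsc{How Popular Can a Stable Lottery Be?}\\[4pt]
\large Matching with Ties and with Incomplete Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In a marriage market with incomplete preferences, every weakly stable matching may be dominated. I ask how well a lottery over weakly stable matchings can withstand a challenger, that is, an arbitrary matching named before the draw. If preferences are weak orders, there is a lottery against which every challenger helps, in expectation, at most three times as many agents as it hurts. The number three is best possible. For partial orders no constant works, even for semiorders. However, for every $C\ge3$, some lottery achieves the ratio $C$ up to an additive error of $4kn/C$, where $n$ is the number of agents and $k$ bounds the number of mutually unrelated comparisons that an agent makes. For integer $C$ and $1\le k\le 2C$, this error is optimal up to a constant factor. If one side has weak orders, the gains of the other side can be bounded without any error term, whatever its partial orders. All these lotteries can be computed in polynomial time.
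\end{abstract}

\section{Introduction}

A clearinghouse that announces a matching should expect someone to propose another. When preferences are strict and complete, a stable matching has a ready defence: every alternative hurts at least as many agents as it helps \citep{Gar75}. This defence is lost once agents leave some options unranked. Schools put many applicants in the same priority class. And, as \citet{Kuv23} observes of India's engineering colleges, an applicant who cares about both the institute and the discipline may be unable to compare two seats at all. Such agents can be moved without being hurt, and a chain of these moves may help many at the expense of few.

Say that one matching \emph{dominates} another if it helps someone and hurts no one. When the unranked options are merely tied, some weakly stable matching is undominated \citep{Sot11,EE17}. With incomplete preferences even this fails, as an example from \citet{Kuv23} shows.

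\begin{example}\label{ex:cycle}
There are three men and three women, and everyone prefers any partner to being single. The women rank no man above another. Each man prefers $w_2$ to $w_3$ and can compare $w_1$ with neither.
\end{example}

The weakly stable matchings are those that leave nobody single. Take any of them and move the partner of $w_3$ to $w_2$, the partner of $w_2$ to $w_1$, and the partner of $w_1$ to $w_3$. One man gains and nobody loses. So any refinement of the weak core, including Kuvalekar's compromise core, must recommend a dominated matching here.

Suppose instead that the clearinghouse draws one of these matchings uniformly at random, and that a critic must name an alternative before the draw. The man to whom the critic gives $w_2$ gains with probability $1/3$, and the man who gets $w_3$ loses with probability $1/3$. The outcome is always weakly stable, and the old defence holds in expectation.

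How much of this is true in general? I call a lottery over weakly stable matchings a \emph{stable lottery}. A \emph{challenger} is any matching, stable or not, that is chosen with knowledge of the lottery but not of its outcome. Write $G$ and $L$ for the expected numbers of agents who would gain and lose by switching to the challenger. I determine the guarantees that stable lotteries can give in one-to-one markets.

The first answer concerns ties. \emph{If all preferences are weak orders, some stable lottery has $G\le 3L$ against every challenger, and $3$ cannot be replaced by a smaller constant.} Ties may occur on both sides and may have any length. The closest earlier guarantee that I know of, due to \citet{Kav22}, is for a single stable matching and grows with the length of the ties. Breaking ties by a single random order gives no constant either, even when the result is Pareto efficient (Example~\ref{ex:rsd}).

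The second answer concerns incompleteness proper. No constant ratio is possible: with $n$ agents, the best ratio can be at least $n/4$ when all preferences are semiorders. This gives a quantitative answer to Kuvalekar's question of whether the difference between indecisiveness and indifference matters. What replaces the constant depends on a \emph{degree of indecisiveness} $d_i$, which is $0$ for weak orders and at most $1$ for semiorders and interval orders. \emph{For arbitrary partial orders and every $C\ge3$, some stable lottery has}
\[
G\;\le\; C\,L+\frac4C\sum_i d_i
\]
\emph{against every challenger} (Theorem~\ref{thm:main}). The result for ties is the case $C=3$. If every degree is at most $k$, the error is at most $4kn/C$. For integers $C\ge 3$ and $1\le k\le 2C$, an error of $kn/(32C)$ can be unavoidable (Theorem~\ref{thm:lower}).

The third answer fits admissions, where only the students may be indecisive. If the women have weak orders and the men have arbitrary partial orders, some stable lottery bounds the men's gains by the men's losses plus twice the women's losses. Both coefficients are best possible (Theorem~\ref{thm:side} and Proposition~\ref{prop:side}).

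All three lotteries can be computed in polynomial time. They come from a market with fictitious side payments, which are capped so that no payment makes up for a strictly worse partner. The caps ensure weak stability, and the main step of the proof is to bound the number of votes that they cost.

\section{Model}\label{sec:model}

\subsection{Preliminaries}

The setting is the marriage market of \citet{GS62}, with preferences as in \citet{Kuv23}. The agents form a finite set $A=M\cup W$ of men and women, and $n=|A|$. The set $O(i)$ of \emph{options} of agent $i$ consists of the agents on the other side and of $i$, which stands for being single. Agent $i$ has a strict partial order $\succ_i$ on $O(i)$, that is, an irreflexive and transitive relation.

A \emph{matching} is a map $\mu$ with $\mu(i)\in O(i)$ and $\mu(\mu(i))=i$ for all $i\in A$. It is \emph{individually rational} if $i\succ_i\mu(i)$ holds for no $i$. A pair $(m,w)\in M\times W$ \emph{blocks} $\mu$ if $w\succ_m\mu(m)$ and $m\succ_w\mu(w)$.

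\begin{definition}
The \emph{weak core} $\W$ is the set of individually rational matchings that no pair blocks. Its members are called \emph{weakly stable}.
\end{definition}

For matchings $\mu$ and $\nu$, the \emph{gains} and \emph{losses} from replacing $\mu$ by $\nu$ are
\[
G(\mu,\nu)=\bigl|\{i:\nu(i)\succ_i\mu(i)\}\bigr|,\qquad
L(\mu,\nu)=\bigl|\{i:\mu(i)\succ_i\nu(i)\}\bigr|.
\]
An agent who ranks neither outcome above the other is counted in neither. A subscript $M$ or $W$ restricts the count to one side. When an argument is a lottery, $G$ and $L$ denote expectations, and two lotteries are drawn independently.

Say that $\nu$ \emph{dominates} $\mu$ if $G(\mu,\nu)>0=L(\mu,\nu)$. The compromise core of \citet{Kuv23} is the uncovered set of this relation on $\W$.\footnote{Kuvalekar phrases dominance through a coalition $S$ that can enforce $\nu$ over $\mu$ and satisfies $\nu(S)=\mu(S)$. As written, these conditions make his relation the one used here, because they force $S$ to contain everyone whose match changes. Agents with a new partner are in $S$ by enforceability. If $i$ becomes single, enforceability puts $i$ or $\mu(i)$ in $S$. In the latter case $i\in\mu(S)=\nu(S)$, so again $i\in S$.} All that I need about it is that it contains every undominated member of $\W$.

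\subsection{Measuring indecisiveness}

Call $i$ \emph{decisive} if $\succ_i$ is a weak order. This means that $O(i)$ splits into ranked \emph{tiers}, with $a\succ_i b$ exactly when $a$ is in a higher tier than $b$. Options in the same tier can then be read as tied. Otherwise $i$ is \emph{indecisive}. It is well known that this happens exactly when $i$ has options $a\succ_i b$ and a third option comparable with neither, as the men do in Example~\ref{ex:cycle}.

\begin{definition}\label{def:degree}
The \emph{degree of indecisiveness} $d_i$ of a decisive agent is $0$. For an indecisive agent, it is the largest $k$ for which there are options $a_1,\dots,a_k$ and $b_1,\dots,b_k$ such that $a_j\succ_i b_h$ if and only if $j=h$.
\end{definition}

Thus $d_i$ counts mutually unrelated comparisons. In an \emph{interval order}, $a\succ b$ and $a'\succ b'$ imply $a\succ b'$ or $a'\succ b$, so $d_i\le1$. This covers the \emph{semiorders} of \citet{Luc56}, in which one option is preferred to another when its value is higher by more than a fixed threshold.

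For another example, take a student who strictly ranks $p$ institutes and $q$ disciplines. She prefers one seat to another when it is at least as good in both respects and better in one, and she prefers any seat to none. The sets of options below $a_1,\dots,a_k$ in Definition~\ref{def:degree} are pairwise non-nested, so no two of these seats share an institute or a discipline. Hence $d_i\le\min\{p,q\}$, however many seats there are.

\section{Stable Lotteries}\label{sec:lotteries}

\begin{definition}
A \emph{stable lottery} is a probability distribution on $\W$.
\end{definition}

With strict and complete preferences, every stable lottery has $G\le L$. Indeed, nobody gains by being made single, and if one member of a challenger's pair gains then the other loses. The same argument applies to any matching in Kuvalekar's strong core, but that set may be empty. The next theorem holds in every market. All proofs not given in the text are in the Appendix.

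\begin{theorem}\label{thm:main}
Let preferences be arbitrary strict partial orders, and let $C\ge3$. There is a stable lottery $x$ such that, for every matching $\nu$,
\[
G(x,\nu)\;\le\;C\,L(x,\nu)+\frac4C\sum_{i\in A}d_i .
\]
For rational $C$, such a lottery can be computed in time polynomial in $n$ and the encoding length of $C$.
\end{theorem}

By linearity, the inequality also holds when the challenger is itself a lottery.

\begin{corollary}\label{cor:ties}
If all agents are decisive, one can compute in polynomial time a stable lottery $x$ such that $G(x,\nu)\le3L(x,\nu)$ for every matching $\nu$. It can be chosen so that every matching in its support is undominated, and hence lies in the compromise core.
\end{corollary}

\begin{proof}
Take $C=3$ in Theorem~\ref{thm:main}. Number each agent's tiers from the bottom up. Replace each $\mu$ in the support by a matching that maximizes the sum of the agents' tier numbers, among the matchings that put nobody in a lower tier than $\mu$ does. This is an assignment problem, and its solution is undominated. Raising tiers preserves weak stability, does not increase $G(\cdot,\nu)$, and does not decrease $L(\cdot,\nu)$.
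\end{proof}

For indecisive agents, the choice $C=4k/\varepsilon$ gives a guarantee, in shares of the population, that does not depend on the size of the market.

\begin{corollary}\label{cor:share}
Suppose that $d_i\le k$ for all $i$, where $k\ge1$, and let $0<\varepsilon\le1$. There is a stable lottery against which every challenger with $G\ge2\varepsilon n$ has $L\ge\varepsilon^2n/(4k)$.
\end{corollary}

\subsection{Construction}

By the minimax theorem, it is enough to answer each \emph{random} challenger with one weakly stable matching. A random challenger gives each agent a numerical score for each option: a multiple of the probability that the challenger offers something worse, minus the probability that it offers something better. Maximizing the total score would answer the challenger, but it would ignore stability.

Total score is what an assignment game maximizes when side payments are free \citep{SS71}. I therefore keep the side payments but put a ceiling on the payoff that an agent can draw from each option. The payments are only an accounting device. The following lemma is a version of known results on markets with bounded side payments (see Section~\ref{sec:lit}).

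\begin{lemma}\label{lem:market}
For each agent $i$ and option $a$, let a \emph{score} $s_i(a)$ and a \emph{ceiling} $c_i(a)$ be given, with
\begin{equation}\label{eq:ceil}
s_i(a)\le c_i(a),\qquad\text{and}\qquad c_i(b)<s_i(a)\ \text{ whenever } a\succ_i b .
\end{equation}
Then there are a matching $\mu$ and payoffs $(u_i)_{i\in A}$ such that:
\begin{enumerate}
\item[(a)] $s_i(i)\le u_i\le c_i(\mu(i))$ for all $i$;
\item[(b)] $u_m+u_w=s_m(w)+s_w(m)$ if $\mu(m)=w$, and $u_i=s_i(i)$ if $\mu(i)=i$;
\item[(c)] every pair $(m,w)$ satisfies $u_m+u_w\ge s_m(w)+s_w(m)$, or $u_m\ge c_m(w)$, or $u_w\ge c_w(m)$.
\end{enumerate}
Any such $\mu$ is weakly stable. For rational data, $\mu$ and $u$ can be computed in polynomial time.
\end{lemma}

If the first alternative in (c) always held, $\mu$ would maximize the total score. A shortfall can come only from pairs in which someone has reached a ceiling. The proof of Theorem~\ref{thm:main} charges the shortfall to that agent. A decisive agent can bear the whole charge once a loss is given three times the weight of a gain. For an indecisive agent, the options that cause a charge lie below at most $d_i$ others, each with little probability beneath it, and the part left unpaid is at most $4d_i/C$.

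\subsection{Relationship to tie-breaking}

Randomization is needed in Corollary~\ref{cor:ties}. Take $N$ men with a common strict ranking of $N$ women, where the women are indifferent among men and everyone prefers to be matched. From any weakly stable matching, a cyclic shift helps $N-1$ men and hurts one.

The familiar way to randomize is also not enough. It breaks ties by a single random order, runs deferred acceptance, and then carries out any remaining Pareto improvements \citep{EE08,EE17}.

\begin{example}\label{ex:rsd}
The men are $m_0,\dots,m_N$ and the women are $w_0,\dots,w_N$. Everyone prefers to be matched, and the women are indifferent among men. Each man has the ranking $w_1\succ\dots\succ w_N\succ w_0$, except that $m_j$ moves $w_j$ to the top when $j\ge1$.
\end{example}

Here the procedure lets the men choose in a uniformly random order, and its outcome is already Pareto efficient. Let $\nu$ match each $m_j$ with $w_j$. Only $m_0$ can lose from $\nu$, so $L\le1$. Once $m_0$ has chosen, and as long as $R\ge1$ men are waiting, exactly one of them has lost his favourite. He is next with probability $1/R$, and he gains from $\nu$. The number of men after $m_0$ is uniform on $\{0,\dots,N\}$, so
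\[
G=\frac1{N+1}\sum_{R=1}^N\Bigl(1+\frac12+\dots+\frac1R\Bigr)=\frac12+\frac13+\dots+\frac1{N+1},
\]
which is unbounded.

\section{Limits of Stable Lotteries}\label{sec:limits}

If unstable outcomes were allowed, the minimax theorem would give a lottery with $G\le L$ against every challenger, for any preferences \citep{Fis84,KMN11}. The next theorem therefore measures the cost of insisting on weak stability.

\begin{theorem}\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(a)] For every $C<3$, there is a market of decisive agents in which every stable lottery $x$ has a challenger $\nu$ with $G(x,\nu)>C\,L(x,\nu)$.
\item[(b)] For all integers $C\ge3$ and $1\le k\le2C$, there are arbitrarily large markets, with $d_i\le k$ for all $i$, in which every stable lottery $x$ has a challenger $\nu$ with
\[
G(x,\nu)\;\ge\;C\,L(x,\nu)+\frac{kn}{32\,C}.
\]
\item[(c)] For every $n\ge8$ divisible by $4$, there is a market of $n$ agents with semiorder preferences in which every stable lottery $x$ has a challenger $\nu$ with $G(x,\nu)>0$ and $G(x,\nu)\ge\frac n4L(x,\nu)$.
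\end{enumerate}
\end{theorem}

The market behind part (a) shows where the number three comes from. Stability rules out certain pairs, because the man would leave for a woman who is single. A challenger that forms such a pair loses the man's vote and wins the vote of his new partner. It also frees one partner on each side for an agent who would otherwise do worse. Each loss thus buys three gains.

In part (c), each indecisive agent sorts the other side into three groups, prefers the first to the second, and compares the third with neither. This is the pattern that every indecisive preference contains. It allows the challenger to form the forbidden pairs while almost never hurting anyone.

Part (b) shows that the degree of indecisiveness is the right parameter. With $k=2C$, it gives markets in which $G\ge C\,L+n/16$. So when the degrees are unrestricted, no fixed ratio can be guaranteed, even with an additive error of $n/17$.

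\section{Gains of One Side}\label{sec:side}

In an admissions problem, the students' gains are the main concern, and the seats rank students by scores or priority classes. Let the students be the men and the seats be the women. Then the students' indecisiveness drops out of the bound.

\begin{theorem}\label{thm:side}
Suppose that all women are decisive, and let the men have arbitrary strict partial orders. One can compute in polynomial time a stable lottery $x$ such that, for every matching $\nu$,
\[
G_M(x,\nu)\;\le\;L_M(x,\nu)+2\,L_W(x,\nu).
\]
\end{theorem}

A challenger that wins a student vote by an expected margin of $2t$ must therefore leave at least $t$ seats worse off in expectation. In particular, a challenger that never makes a seat worse off has no positive expected margin among the students.

\begin{proposition}\label{prop:side}
Neither coefficient in Theorem~\ref{thm:side} can be lowered, however much the other is raised, even if all agents are decisive. Moreover, for every $C$ there is a market with decisive women in which every stable lottery $x$ has a challenger $\nu$ with $G_W(x,\nu)>C\,L(x,\nu)$.
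\end{proposition}

So the obstacle to bounding one side's gains by a multiple of total losses is indecisiveness on the \emph{other} side.

\section{Related Literature}\label{sec:lit}

The model, the dominance relation and the comparison between indecisiveness and indifference come from \citet{Kuv23}. He selects among dominated matchings by means of a covering relation. I randomize over them and allow unstable challengers. \citet{KO26} study school choice with partially ordered priorities. For weak orders, stability and Pareto efficiency are compatible \citep{Sot11,EE17}, even together with strategy-proofness for one side \citep{DLP17,KS26}. Lotteries over stable matchings under coarse priorities are studied by \citet{KU15} and \citet{ABCD26}, with welfare measured by stochastic dominance.

A matching with $G\le L$ against every challenger is called \emph{popular}, and the worst ratio $G/L$ is its \emph{unpopularity factor} \citep{McC08}. With ties, popular matchings may not exist, and deciding existence is NP-hard \citep{CHK17}. Popular lotteries always exist \citep{KMN11}. They are the maximal lotteries of \citet{Fis84}, and they need not respect stability. \citet{Kav22} proves that if ties occur on one side only and have length at most $\ell$, then some weakly stable matching has unpopularity factor at most $\ell$. \citet{De25} reports the same bound for two-sided ties. In this language, Corollary~\ref{cor:ties} and Theorem~\ref{thm:lower}(a) say that the best worst-case unpopularity factor of a stable lottery under unrestricted ties is exactly $3$.

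There are other ways to recover popularity. \citet{CG23} count an agent who is moved within a tie as voting against the move, which makes every weakly stable matching popular. \citet{Con25} and \citet{KMS26} study sets of matchings that are popular as a group, with no stability requirement. The latter paper also finds a gap between weak and partial orders.

As for technique, the use of fictitious payments to select among weakly stable matchings follows \citet{DLP17}. Markets that interpolate between marriage and assignment are studied by \citet{EK00}, and \citet{FT07} prove existence with bounded side payments in far greater generality than Lemma~\ref{lem:market}. My proof of the lemma is a Hungarian-type method in the spirit of \citet{AMPP09}. Building a lottery by answering each random challenger is the approach of \citet{CJMW20} to committee selection. The use of the ellipsoid method on an empty polyhedron is due to \citet{PR08} and \citet{JL15}. What is new here is the choice of scores and ceilings, the bound on what the ceilings cost, and the markets that show the bounds to be tight.

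\section{Conclusion}

Stability implies popularity when preferences are strict and complete. With ties, a suitable stable lottery is popular up to a factor of three, and no smaller factor can be promised. With incomplete preferences, a fixed factor must come with an error term, and its worst-case size is governed by the number of unrelated comparisons that agents make.

These guarantees concern one-to-one markets and challengers named before the draw. The lottery of Theorem~\ref{thm:main} depends on $C$, and with indecisive agents I do not claim that its support lies in the compromise core. Nor do I claim any incentive property. It would be useful to know the best ratio that a stable mechanism can achieve under ties if it must be strategy-proof for one side. The best constant for ties on one side only, and the exact constant in the error term, are also left open.

\newpage
\appendix
\section{Appendix}

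\subsection{Two lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:market}]
Suppose first that (a)--(c) hold. If $a\succ_i\mu(i)$, then
\[
u_i\le c_i(\mu(i))<s_i(a)\le c_i(a).
\]
With $a=i$ this contradicts (a). For a blocking pair it contradicts all three alternatives in (c). So $\mu$ is weakly stable.

\emph{The algorithm.} Write $\sigma(m,w)=s_m(w)+s_w(m)$. I maintain a matching $\mu$ and payoffs $u$ with three properties.
\begin{enumerate}
\item[(I1)] If $\mu(m)=w$, then $u_m+u_w=\sigma(m,w)$, $u_m\le c_m(w)$ and $u_w\le c_w(m)$.
\item[(I2)] $u_i\ge s_i(i)$ for all $i$, with equality for single women.
\item[(I3)] Condition (c) holds.
\end{enumerate}
Initially everyone is single, $u_w=s_w(w)$ and $u_m=\max_{a\in O(m)}c_m(a)$. A man is \emph{active} if he is single and $u_m>s_m(m)$. When no man is active, (a)--(c) hold and the algorithm stops.

Call a pair $(m,w)$ \emph{open} if $u_m\le c_m(w)$ and $u_w<c_w(m)$, and \emph{tight} if $u_m+u_w=\sigma(m,w)$. Choose an active man as the \emph{root}, and keep him as the root while he is active. Let $X$ be the set of agents reachable from the root, including the root, by two kinds of moves: from a man to a woman along an open tight pair, and from a matched woman to her partner.

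To \emph{shift} to an agent in $X$, take a simple path from the root to that agent and match each man on it with the woman who follows him. If the path ends at a man, he is left single. If it ends at a matched woman, her old partner is left single. A shift makes no woman single and preserves (I1)--(I3).

At each step, recompute $X$ and carry out the first applicable rule.
\begin{enumerate}
\item If $X$ contains a single woman, or a man with $u_m=s_m(m)$, shift to that agent.
\item If $X$ contains a matched woman with $u_w=c_w(\mu(w))$, shift to her.
\item If some $m\in X$ is in an open pair with $u_m+u_w<\sigma(m,w)$, then $u_m=c_m(w)$ by (I3). Shift to $m$. Then match $m$ with $w$, leave her current partner (if any) single, and raise $u_w$ to $\sigma(m,w)-c_m(w)$.
\item Otherwise, lower the payoffs of the men in $X$ and raise those of the women in $X$, all at the same rate, until one of the following occurs:
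 \begin{enumerate}
 \item[(i)] a man $m\in X$ reaches $s_m(m)$;
 \item[(ii)] the payoff of some $i\in X$ reaches a value $c_i(a)$ at which it did not start;
 \item[(iii)] a pair with $m\in X$ and $w\notin X$ that was open at the start becomes tight.
 \end{enumerate}
\end{enumerate}

\emph{The invariants are preserved.} Rules 1 and 2 are shifts. In Rule 3, the new value of $u_w$ is at most $s_w(m)\le c_w(m)$, so (I1) holds, and raising $u_w$ does not harm (I2) or (I3).

Consider Rule 4. Since Rules 1--3 do not apply, all men in $X$ have $u_m>s_m(m)$, and all women in $X$ are matched and have $u_w<c_w(\mu(w))$. Also, every open pair with $m\in X$ has $u_m+u_w\ge\sigma(m,w)$, strictly so if $w\notin X$. Hence the step has positive length. The two members of a matched pair are both inside $X$ or both outside it, so events (i) and (ii) protect (I1) and (I2). Property (I3) could fail only for a pair with $m\in X$. If $u_w\ge c_w(m)$ at the start, this persists. If $u_m>c_m(w)$ at the start, then $u_m\ge c_m(w)$ at the end, by (ii). Otherwise the pair is open, and $u_m+u_w\ge\sigma(m,w)$ persists, either because $w\in X$ or by (iii).

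\emph{Termination.} Men's payoffs never rise and women's payoffs never fall. The number of active men never rises, and Rule 1 lowers it. Rule 2 dissolves a pair that is never open again. Pairs are formed only while open, so Rule 2 is used at most once for each pair. After Rule 3 is used for $(m,w)$, we have $u_w\ge\sigma(m,w)-c_m(w)$ forever, so it is not used for that pair again. Event (i) occurs at most once for each man, and event (ii) at most once for each agent and option. These steps number $O(n^2)$ in total.

Any other step is a use of Rule 4 that ends with (iii) alone. It keeps the root and the matching, keeps open pairs open, and keeps tight pairs inside $X$ tight. So it enlarges $X$, and at most $n$ such steps occur in a row. There are thus $O(n^3)$ steps. Finally, if rational data are scaled to integers, all payoffs remain integers between the smallest score and the largest ceiling.
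\end{proof}

A \emph{fractional matching} $y$ gives each agent $i$ a probability distribution $y_i$ on $O(i)$, with $y_m(w)=y_w(m)$ for all pairs. Let $Y$ be the polytope of fractional matchings. It contains every matching and the marginals of every lottery. Call $y$ \emph{positive} if $y_i(a)>0$ for all $i$ and $a\in O(i)$. Positive points exist: give every pair the weight $1/n$. For $y\in Y$, put
\[
g_i(a)=\sum_{b\,\succ_i\,a}y_i(b),\qquad \ell_i(a)=\sum_{a\,\succ_i\,b}y_i(b),
\]
where the sums run over $b$. Then $G(\mu,y)=\sum_ig_i(\mu(i))$ and $L(\mu,y)=\sum_i\ell_i(\mu(i))$ extend the earlier definitions, and both are linear in $y$. Note that
\begin{equation}\label{eq:sym}
\sum_{a}y_i(a)\bigl(\ell_i(a)-g_i(a)\bigr)=0,
\end{equation}
because each comparison $a\succ_ib$ contributes $y_i(a)y_i(b)$ once with each sign.

\begin{lemma}\label{lem:minimax}
For each $\mu\in\W$, let $F(\mu,\cdot)$ be an affine function on $Y$. Suppose that for every positive $y\in Y$ there is $\mu\in\W$ with $F(\mu,y)\ge0$. Then there is a stable lottery $x$ with $\sum_\mu x(\mu)F(\mu,y)\ge0$ for all $y\in Y$.

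If the coefficients of $F(\mu,\cdot)$ are rational and computable in polynomial time, and if $\mu$ can be found in polynomial time from a rational positive $y$, then $x$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Positive points are dense in $Y$ and $\W$ is finite, so $\max_{\mu\in\W}F(\mu,y)\ge0$ on all of $Y$. The minimax theorem gives $x$.

For the algorithm I use the following form of the ellipsoid method \citep[Theorem 6.4.1]{GLS88}. Suppose that a polyhedron is defined by rational inequalities, each of encoding length at most a given $\varphi$. Suppose that an oracle, given a rational point, either confirms membership or returns a violated inequality. Then a deterministic algorithm decides whether the polyhedron is empty, with running time and number of queries polynomial in $\varphi$ and the dimension.

Make $F(\mu,\cdot)$ linear by multiplying its constant term by $\sum_ay_i(a)$ for a fixed agent $i$. For $\W'\subseteq\W$, let $K(\W')$ be the polyhedron of vectors $y$ such that $y_m(w)=y_w(m)$, all coordinates are at least $1$, the total $\sum_ay_i(a)$ is the same for all agents, and $F(\mu,y)\le-1$ for all $\mu\in\W'$. A point that meets the first three conditions is a positive multiple of a positive point of $Y$. For such a point, the hypothesis supplies a violated inequality of the fourth kind. So $K(\W)$ is empty and has a polynomial-time oracle.

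Run the ellipsoid method with this oracle, and let $\W'$ be the set of matchings that the oracle returns. It has polynomial size. Every answer of the oracle is also valid for $K(\W')$, so the same run shows that $K(\W')$ is empty.

Now suppose that some $y\in Y$ had $F(\mu,y)<0$ for all $\mu\in\W'$. A nearby positive point of $Y$ would have the same property, and a large multiple of that point would lie in $K(\W')$. Hence $\max_{\mu\in\W'}F(\mu,y)\ge0$ on $Y$, and the minimax theorem gives a suitable $x$ supported on $\W'$. Dualizing the minimization over $Y$ yields a linear program of polynomial size for $x$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a positive $y\in Y$. By Lemma~\ref{lem:minimax}, it suffices to find $\mu\in\W$ with
\begin{equation}\label{eq:goal}
C\,L(\mu,y)-G(\mu,y)+\frac4C\sum_id_i\;\ge\;0 .
\end{equation}
The end of the proof explains why the algorithm does not need to know the degrees $d_i$.

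\emph{Scores and ceilings.} For a decisive agent, put
\[
s_i(a)=3\ell_i(a)-g_i(a),\qquad c_i(a)=3-4g_i(a).
\]
Since $y$ is positive, $\ell_i(a)+g_i(a)<1$, so $s_i(a)\le c_i(a)$. If $a\succ_ib$, then $1-g_i(b)\le\ell_i(a)$, and hence $c_i(b)\le4\ell_i(a)-1<s_i(a)$.

For an indecisive agent, put
\[
s_i(a)=C\ell_i(a)-g_i(a),\qquad
c_i(b)=\min\Bigl(\{C\}\cup\{s_i(a)-y_i(a):a\succ_ib\}\Bigr).
\]
If $a\succ_ib$, then $c_i(b)<s_i(a)$ because $y_i(a)>0$. By transitivity we also have $\ell_i(a)\ge\ell_i(b)$ and $g_i(a)+y_i(a)\le g_i(b)$, so $s_i(b)\le s_i(a)-y_i(a)$. Since $s_i(b)\le C$, it follows that $s_i(b)\le c_i(b)$.

Thus \eqref{eq:ceil} holds for all agents. Let $\mu\in\W$ and $u$ be given by Lemma~\ref{lem:market}. By (a), $u_i\ge-1$ for all $i$, and $u_i\le3$ for decisive $i$. By (b) and $C\ge3$,
\begin{equation}\label{eq:total}
\sum_iu_i=\sum_is_i(\mu(i))\;\le\;C\,L(\mu,y)-G(\mu,y).
\end{equation}

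\emph{Charges.} Say that option $a$ is \emph{capped} for $i$ if $u_i\ge c_i(a)$. Define
\[
\psi_i(a)=\begin{cases}2&\text{if $a$ is capped for $i$},\\ \max\{u_i-s_i(a),\,-2\}&\text{otherwise},\end{cases}
\qquad\quad \Psi_i=\sum_ay_i(a)\psi_i(a).
\]

\begin{claim}\label{cl:sum}
$\sum_i\Psi_i\ge0$.
\end{claim}

Consider a pair $(m,w)$. If either member is capped for the other, then one of $\psi_m(w)$ and $\psi_w(m)$ equals $2$ and the other is at least $-2$. If not, their sum is at least $u_m+u_w-s_m(w)-s_w(m)$, which is nonnegative by (c). In both cases $\psi_m(w)+\psi_w(m)\ge0$. Also $\psi_i(i)\ge0$ by (a). The claim follows because $y_m(w)=y_w(m)$.

\begin{claim}\label{cl:dec}
If $i$ is decisive, then $\Psi_i\le u_i$.
\end{claim}

Represent the tier of $a$ by the interval $[\alpha,\beta]=[\ell_i(a),\,1-g_i(a)]$. Its length is the probability of the tier under $y_i$, and these intervals partition $[0,1]$ up to endpoints. In these terms, $s_i(a)=3\alpha+\beta-1$ and $c_i(a)=4\beta-1$. Let $z=(u_i+1)/4\in[0,1]$, so that $a$ is capped exactly when $\beta\le z$. Define
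\[
\Phi(\theta)=2(z-\theta)+2\cdot\mathbf 1[\theta<z],\qquad\text{so that}\qquad\int_0^1\Phi(\theta)\,d\theta=4z-1=u_i .
\]
It suffices to show that $\psi_i(a)$ is at most the average of $\Phi$ on $[\alpha,\beta]$. This average is
\[
\overline\Phi=2z-\alpha-\beta+2\lambda,
\]
where $\lambda$ is the fraction of $[\alpha,\beta]$ that lies below $z$. If $\beta\le z$, then $\lambda=1$ and $\overline\Phi\ge2$. If $\beta>z$, then $\lambda=\max\{z-\alpha,0\}/(\beta-\alpha)\ge z-\alpha$. So $\overline\Phi\ge4z-3\alpha-\beta=u_i-s_i(a)$, and clearly $\overline\Phi\ge-2$. This proves the claim.

\begin{claim}\label{cl:ind}
If $i$ is indecisive, then $\Psi_i\le u_i+4d_i/C$.
\end{claim}

Let $v(a)=u_i-\ell_i(a)+g_i(a)$. By \eqref{eq:sym}, $\sum_ay_i(a)v(a)=u_i$. For every $a$ we have $v(a)\ge u_i-s_i(a)$ and $v(a)\ge u_i-1\ge-2$. So $\psi_i(a)\le v(a)$ if $a$ is not capped, and $\psi_i(a)\le v(a)+3-u_i$ if it is. If $p$ is the $y_i$-probability of the capped options, then
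\[
\Psi_i\le u_i+p\,(3-u_i).
\]
If $u_i\ge3$ we are done, so let $u_i<3\le C$. Then every capped $b$ lies below some $a$ with $s_i(a)-y_i(a)\le u_i$. Any such $a$ satisfies
\[
C\ell_i(a)\le u_i+g_i(a)+y_i(a)\le u_i+1 .
\]
Choose a minimal set $\{a_1,\dots,a_r\}$ of such options with the property that every capped option lies below one of them. By minimality, for each $h$ there is a capped $b_h$ that lies below $a_h$ and below no other $a_j$. Hence $r\le d_i$, and
\[
p\le\sum_{h=1}^r\ell_i(a_h)\le\frac{d_i(u_i+1)}C .
\]
The claim follows from $(u_i+1)(3-u_i)\le4$.

\medskip
Claims~\ref{cl:sum}--\ref{cl:ind} give $\sum_iu_i\ge-\frac4C\sum_id_i$. With \eqref{eq:total}, this proves \eqref{eq:goal}.

\emph{Computation.} The matching $\mu$ is computed from $y$ in polynomial time, without using the degrees. The degrees enter Lemma~\ref{lem:minimax} only through the constant term of $F$. So try the values $D=0,1,\dots,n^2$ in turn, with $F=C\,L-G+4D/C$, and abandon a value as soon as the oracle produces a matching with $F(\mu,y)<0$. A run that is not abandoned has received only valid answers, so it yields a lottery with error $4D/C$. By \eqref{eq:goal}, the first such run has $D\le\sum_id_i$.
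\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:side}]
Fix a positive $y\in Y$. For a man, put $s_m(a)=c_m(a)=\ell_m(a)-g_m(a)$. Since $y$ is positive, these numbers lie in $(-1,1)$ and increase strictly along $\succ_m$. For a woman, number the tiers from the bottom up, let $s_w(a)$ be three times the tier number of $a$, and put $c_w(a)=s_w(a)+2$. Then \eqref{eq:ceil} holds. Let $\mu\in\W$ and $u$ be given by Lemma~\ref{lem:market}.

Let $\tau_w=u_w-s_w(\mu(w))$. If $w$ is single, then $\tau_w=0$. If $\mu(w)=m$, then $\tau_w=s_m(w)-u_m$ by (b), and $s_m(m)\le u_m\le s_m(w)$ by (a). In both cases $0\le\tau_w<2$. I claim that every pair $(m,w)$ satisfies
\begin{equation}\label{eq:side}
u_m-s_m(w)\;\ge\;-\tau_w-2\cdot\mathbf 1[\mu(w)\succ_wm].
\end{equation}
The left side always exceeds $-2$, which settles the case $\mu(w)\succ_wm$. Otherwise $s_w(m)\ge s_w(\mu(w))$, because $w$ is decisive, and so $u_w<c_w(m)$. By (c), either $u_m\ge c_m(w)=s_m(w)$, or $u_m-s_m(w)\ge s_w(m)-u_w\ge-\tau_w$. This proves \eqref{eq:side}.

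Add the inequalities \eqref{eq:side} with weights $y_m(w)$, and the inequalities $u_m-s_m(m)\ge0$ with weights $y_m(m)$. The scores cancel by \eqref{eq:sym}. Since $\tau_w\ge0$ and $\sum_my_w(m)\le1$, we obtain
\[
\sum_mu_m\;\ge\;-\sum_w\tau_w-2L_W(\mu,y).
\]
By (b), $\sum_mu_m+\sum_w\tau_w=\sum_ms_m(\mu(m))=L_M(\mu,y)-G_M(\mu,y)$. Hence $F=L_M+2L_W-G_M$ satisfies $F(\mu,y)\ge0$, and Lemma~\ref{lem:minimax} applies.
\end{proof}

\subsection{Lower bounds}

Each proof below exhibits one random challenger $y$ that does well against every $\mu\in\W$. By linearity, $y$ then does well against every stable lottery $x$, and so does some matching $\nu$ in the support of $y$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $r\ge2$ and $q=r^2+1$. There are $q$ districts. District $t$ has a set $P_t$ of $r$ men, a set $Q_t$ of $r$ women, a set $P'_t$ of $r-1$ women and a set $Q'_t$ of $r-1$ men. One further woman $w_0$ belongs to no district. Let $P=\bigcup_tP_t$. The tiers are as follows, and unlisted options form one tier below being single.
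\[
\begin{array}{ll}
m\in P_t: & P'_t\ \succ\ \text{women not in district }t\ \succ\ Q_t\ \succ\ \text{single},\\
m\in Q'_t: & Q_t\ \succ\ \text{single},\\
w\in Q_t: & P_t\ \succ\ Q'_t\ \succ\ P\setminus P_t\ \succ\ \text{single},\\
w\in P'_t: & P_t\ \succ\ P\setminus P_t\ \succ\ \text{single},\\
w_0: & P\ \succ\ \text{single}.
\end{array}
\]
In each district, the challenger $y$ matches a uniformly random man of $P_t$ with a uniformly random woman of $Q_t$. It matches the rest of $P_t$ with $P'_t$ and the rest of $Q_t$ with $Q'_t$. It leaves $w_0$ single.

Let $\mu\in\W$. Women outnumber men, so some woman $w^*$ is single in $\mu$. She prefers every man in $P$ to being single. Call a district \emph{regular} if it does not contain $w^*$. There are at least $r^2$ regular districts. In a regular district, $\mu$ matches no man of $P_t$ with a woman of $Q_t$, since that man would block with $w^*$.

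\emph{Gains.} Fix a regular district. Some man in $P_t$ is not matched into $P'_t$, and he gains with probability at least $1-1/r$. Every woman in $Q_t$ gains with probability at least $1/r$. At least one of them is not matched into $Q'_t$, and she gains with probability $1$. Hence
\begin{equation}\label{eq:gains}
G_M(\mu,y)\ge r^2\Bigl(1-\frac1r\Bigr),\qquad G_W(\mu,y)\ge r^2\Bigl(2-\frac1r\Bigr).
\end{equation}

\emph{Losses.} Agents in $P'_t\cup Q'_t$ get their top tier under $y$ and never lose. A man in $P_t$ can lose only when $y$ matches him into $Q_t$, which has probability $1/r$. In a regular district, a woman in $Q_t$ gets at best her second tier under $\mu$ and at worst her second tier under $y$, so she never loses. Only $w_0$ and at most $r$ other women remain. Hence
\begin{equation}\label{eq:losses}
L_M(\mu,y)\le r^2+1,\qquad L_W(\mu,y)\le r+1 .
\end{equation}
So $G(\mu,y)\ge3r^2-2r$ and $L(\mu,y)\le r^2+r+2$. Given $C<3$, for large $r$ we have $G(\mu,y)>C\,L(\mu,y)$ for all $\mu\in\W$.
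\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b) and (c)]
Let $k,t,N$ be positive integers with $kt\le N$. The men form two sets $P$ and $Q'$, and the women form two sets $Q$ and $P'$. Each set has size $N$, so $n=4N$. Fix disjoint subsets $P'_1,\dots,P'_k$ of $P'$ and disjoint subsets $Q'_1,\dots,Q'_k$ of $Q'$, all of size $t$. Suppose that $\chi:P\times Q\to\{1,\dots,k\}$ is a colouring with the following property.
\begin{enumerate}
\item[($*$)] If $S\subseteq P$ and $T\subseteq Q$ both have size at least $t/2$, then every colour occurs in $S\times T$.
\end{enumerate}
Agents in $P\cup Q$ prefer every partner to being single. For each $(m,w)\in P\times Q$ of colour $j$, the man $m$ prefers $w$ to every woman in $P'_j$, and the woman $w$ prefers $m$ to every man in $Q'_j$. These agents make no other comparisons. Women in $P'$ have the tiers $P\succ\text{single}\succ Q'$, and men in $Q'$ have the tiers $Q\succ\text{single}\succ P'$.

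For $m\in P$, the set of options below a given option is $\emptyset$, $\{m\}$, or $P'_j\cup\{m\}$ for some $j$. At most $k$ of these sets are pairwise non-nested, so $d_m\le k$. The same holds for the women in $Q$, and all other agents are decisive.

The challenger $y$ matches $P$ with $P'$, and $Q$ with $Q'$, by uniformly random bijections. Let $\mu\in\W$. Let $e$ be the number of its pairs in $P\times Q$, and let $f$ be the number of agents in $P'\cup Q'$ whom it leaves single. By individual rationality, agents in $P'$ can be matched only into $P$, and agents in $Q'$ only into $Q$. So $f\ge2e$.

The $f$ single agents gain for sure. The only agents who can lose are the $2e$ members of the pairs in $P\times Q$, and each of them loses with probability $t/N$. Therefore
\begin{equation}\label{eq:f}
G(\mu,y)\ge f,\qquad L(\mu,y)\le\frac{ft}N .
\end{equation}
Fix a colour $j$. Let $S$ be the set of men matched into $P'_j$, and let $T$ be the set of women matched into $Q'_j$. A pair of colour $j$ in $S\times T$ would block $\mu$. By ($*$), one of $S$ and $T$ has size less than $t/2$, so more than $t/2$ agents in $P'_j\cup Q'_j$ are single. Summing over the colours gives $f>kt/2$.

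For (b), take $N=2Ct$, so that $kt\le N$ and $n=8Ct$. A uniformly random colouring violates ($*$) with probability at most $k\,4^N(1-1/k)^{t^2/4}$. This is less than $1$ for all large $t$, so a suitable $\chi$ exists. By \eqref{eq:f},
\[
G(\mu,y)-C\,L(\mu,y)\;\ge\;\frac f2\;\ge\;\frac{kt}4\;=\;\frac{kn}{32\,C}.
\]

For (c), take $k=t=1$ and $N=n/4$. Then ($*$) is trivial. A man in $P$ has a semiorder with threshold $1$: give the value $2$ to $Q$, the value $1$ to $P'\setminus P'_1$, the value $0$ to $P'_1$, and the value $-2$ to being single. The same holds for the women in $Q$, and weak orders are semiorders. By \eqref{eq:f} and $f\ge1$, every stable lottery $x$ has $G(x,y)\ge1$ and $G(x,y)-N\,L(x,y)\ge0$. Some matchings $\nu$ in the support of $y$ thus have $G(x,\nu)>0$. The others contribute at most zero to $G(x,y)-N\,L(x,y)$, so one of the former has $G(x,\nu)\ge N\,L(x,\nu)$.
\end{proof}

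\begin{proof}[Proof of Proposition~\ref{prop:side}]
Take two men and one woman. All prefer to be matched, and the woman is indifferent between the men. Let $y$ match her with a uniformly random man. Every $\mu\in\W$ has $G_M(\mu,y)=L_M(\mu,y)=1/2$ and $L_W(\mu,y)=0$. So the coefficient of $L_M$ cannot be less than $1$.

Next, exchange the two sides in the market of Theorem~\ref{thm:lower}(a). By \eqref{eq:gains} and \eqref{eq:losses}, every $\mu\in\W$ has $G_M\ge2r^2-r$, $L_W\le r^2+1$ and $L_M\le r+1$ against $y$. Letting $r$ grow shows that the coefficient of $L_W$ cannot be less than $2$.

For the last statement, return to the market of Theorem~\ref{thm:lower}(a) with its original sides, and change only the preferences of the men in $P$. A man in $P_t$ now prefers every woman to being single, prefers the women not in district $t$ to those in $Q_t$, and makes no other comparisons. Let $\mu\in\W$. As before, $\mu$ matches no man of $P_t$ into $Q_t$ in a regular district. The bounds for the women used only this fact, so $G_W\ge r^2$ and $L_W\le r+1$ against $y$.

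Let $e$ be the number of men in $P$ whose partner under $\mu$ is a woman not in their own district. They are the only men who can lose, so $L_M\le e/r$. Each of their partners, except possibly $w_0$, gains for sure, so $e\le G_W+1$. Therefore
\[
L\;\le\;\frac{G_W+1}r+r+1\;\le\;\frac{G_W}r+2r\;\le\;\frac{3\,G_W}r .
\]
Since $G_W>0$, choosing $r>3C$ gives $G_W(\mu,y)>C\,L(\mu,y)$ for all $\mu\in\W$.
\end{proof}

\end{document}
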